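# Optimal evaluation complexity of polynomial-time algorithms for bound-constrained partially separable problems, assuming one-way functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization, subject to simple bounds, of a known quadratic plus a sum of nonconvex element functions. Each element depends on at most $d$ variables and has a Lipschitz continuous $q$-th derivative. We ask how many evaluations are needed to find an $\epsilon$-critical point when the computing time must be polynomial in $1/\epsilon$ and in the size of the problem. For fixed $d$ and $q$, and assuming that one-way functions exist, we determine the optimal exponent of $1/\epsilon$. It is $(q+1)/q$ when the initial optimality gap is bounded, and $\min\{d,q+1\}/q$ when the diameter of the feasible box is also bounded. The lower bounds hold for randomized algorithms, even if only $\epsilon^{-\eta}$ variables occur in the elements, for any $\eta>0$. We also show that strictly smaller exponents are attainable, for every $d$ on boxes of bounded diameter and for $d=1$ on arbitrary boxes, in a time that is exponential only in the number of these variables.

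**Keywords:** partial separability, evaluation complexity, nonconvex optimization, simple bounds, one-way functions.

## 1 Introduction

Large optimization problems are often partially separable [8]: their objective is a sum of *element functions*, each involving few variables. Conn, Gould and Toint [5] proposed to build this structure into the trust region. Their motivating example is an objective made of many quadratic terms, which are modelled exactly, and a few strongly nonlinear ones. They proved global convergence and left open whether the structure makes the method more efficient.

A standard measure of efficiency is the number of evaluations needed to reach an $\epsilon$-critical point. With derivatives up to order $q$, regularization methods need $O(\epsilon^{-(q+1)/q})$ evaluations [1], and this is optimal for unstructured problems of large dimension [3]. Chen, Toint and Wang [4] obtained the same order for a method that uses partial separability. The lower bound of [3] does not apply to such methods, because it hides the structure behind a random rotation.

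One might indeed hope to do better. Vavasis [15] showed that $O(\epsilon^{-2d/(d+2)})$ gradients suffice on a cube of fixed dimension $d$, and further upper and lower bounds in fixed dimension appear in [2], [9] and [16]. These algorithms search a grid. In a partially separable problem, each element can be sampled on a small grid, but searching the resulting model over all variables is expensive. The question for large-scale optimization is therefore what the structure can offer to an algorithm whose own computations are affordable.

We answer this question for problems with simple bounds. The exponents of $1/\epsilon$ that we obtain are as follows, where $r$ is the number of variables occurring in the nonquadratic elements.

| | Optimal in polynomial time, if one-way functions exist | Attainable in time exponential in $r$ |
|---|---|---|
| Bounded initial gap | $(q+1)/q$, for every $d\ge1$ | $1$, if $d=1$ |
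| Bounded gap and diameter | $\min\{d,q+1\}/q$ | $d(q+1)/[q(d+q+1)]$ |

Consider, for instance, elements of two variables on a box of unit diameter. About $\epsilon^{-1}$ gradient evaluations then contain enough information to locate an $\epsilon$-critical point, and this information can be used in polynomial time when $r$ is fixed. But if $r$ may be an arbitrarily small power of $1/\epsilon$, a polynomial-time method improving on the exponent 2 of projected gradients would show that no one-way function exists.

Our main contribution is the lower bound in the first column. It differs from hardness results such as [7] and [9], which concern exponentially small $\epsilon$: all our problems are solvable in polynomial time, and only the saving of evaluations is hard. Similar gaps between information and computation are known in learning theory [6], but we know of none for the evaluation complexity of critical points. We borrow the encoding of logic in bound-constrained quadratic programs from [7], erasure correction by sparse parity checks from [12], and a counting argument from leakage-resilient cryptography [11].

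Section 2 states the problem and Section 3 proves the upper bounds. Section 4 constructs the difficult problems, from which the lower bound is deduced in Section 5. Section 6 concludes.

## 2 The problem and the cost of solving it

### 2.1 The problem

Fix integers $d,q\ge1$. Constants in $O(\cdot)$ may depend on them. We consider

$$\min_{x\in X} f(x)=Q(x)+\sum_{i=1}^p f_i(U_ix), \tag{2.1}$$

where $Q$ is a known, possibly indefinite, quadratic on $\mathbf R^n$, and $U_ix$ consists of between one and $d$ components of $x$. We write $x=(z,y)$, where $z$ contains the $r$ *nonlinear variables*, those that occur in some $f_i$. The sum of the elements is denoted by $g(z)$, and $\|\cdot\|$ is the Euclidean norm.

**AS.1** $X$ is a compact box, and a point $x_0\in X$ is given with $f(x_0)-\min_X f\le1$.

**AS.2** Each $f_i$ has a $q$-th derivative that is Lipschitz continuous with constant $L_i$. For each variable, the $L_i$ of the elements containing it sum to at most one.

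We sometimes also require the following.

**AS.3** The diameter of $X$ is at most one.

Note that AS.2 implies $L_i\le1$ and

$$\sum_i L_i\|U_is\|^{q+1}\le\|s\|^{q-1}\sum_iL_i\|U_is\|^2\le\|s\|^{q+1}. \tag{2.2}$$

### 2.2 Criticality

Let $\alpha(x,f)$ be the distance from $-\nabla f(x)$ to the normal cone of $X$ at $x$. We call $x\in X$ *$\epsilon$-critical* if $\alpha(x,f)\le\epsilon$.

A componentwise notion is also convenient. We call $x$ *$\tau$-stationary* if, for every $j$,

$$\partial_jf(x)\le\tau\ \text{ unless }x_j\text{ is at its lower bound},\qquad \partial_jf(x)\ge-\tau\ \text{ unless }x_j\text{ is at its upper bound}. \tag{2.3}$$

An $\epsilon$-critical point is $\epsilon$-stationary, and a $\tau$-stationary point is $\tau\sqrt n$-critical.

### 2.3 Evaluations and polynomial algorithms

The algorithm receives $Q$, $X$, $x_0$ and the $U_i$ as rational data, an integer $1/\epsilon\ge2$, and a *size* $S\ge2$. The size is an integer that bounds $n$, $p$, the length of the data, the moduli of the coefficients of $Q$ and of the bounds, the reciprocals of the sides of $X$, and the derivatives of orders $0$ to $q$ of the elements on $X$.

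One *evaluation* returns the derivatives of orders $0$ to $q$ of all the elements, to a requested number of digits. Each element may be evaluated at its own point. An algorithm is *polynomial* if it is a possibly randomized Turing machine whose running time is bounded by a polynomial in $S/\epsilon$.

In Section 3 we write as if evaluations and comparisons were exact. After halving $\epsilon$, the estimates there tolerate errors equal to a sufficiently small inverse power of $S/\epsilon$, so $O(\log(S/\epsilon))$ correct digits suffice.

## 3 Upper bounds

### 3.1 Element models

Our first model is a table of values and derivatives.

**Lemma 1** *Assume AS.2. Let $\bar z$ be feasible, $\Delta>0$ and $k\ge1$ an integer. Then $O(k^d\log 2p)$ evaluations produce a table that gives $g(z)$ within $(\Delta/k)^{q+1}$ and $\nabla g(z)$ within $2(\Delta/k)^q$, for all feasible $z$ with $\|z-\bar z\|\le\Delta$.*

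**Proof.** For $j=0,\dots,\lceil\log_2p\rceil$, sample $f_i$ at $O(k^d)$ points forming a $2^{-j}\Delta/(2k)$-net of the feasible part of the ball of radius $2^{-j}\Delta$ around $U_i\bar z$. The sample nearest to $U_iz$ is at a distance
$$\delta_i\le\max\{\|U_i(z-\bar z)\|,\Delta/p\}/k .$$
Hence $\sum_iL_i\delta_i^{q+1}\le2(\Delta/k)^{q+1}$, by (2.2). Use the Taylor polynomials of degree $q$ at these samples. The error in the value is at most $\frac12\sum_iL_i\delta_i^{q+1}$. The error in the derivative along a unit vector $s$ is at most $\sum_iL_i\delta_i^q\|U_is\|$, to which we apply Hölder's inequality and (2.2). □

Our second model is that of [1], with $Q$ kept exactly. If $T$ is the Taylor polynomial of degree $q$ of $g$ at the current point $x=(z,y)$, it is

$$m(z',y')=Q(z',y')+T(z')+\|z'-z\|^{q+1}. \tag{3.1}$$

In this section we set $\tau=\epsilon/(2n)$ and $\Delta_\epsilon=(\epsilon/(2q+4))^{1/q}$.

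**Lemma 2** *Assume AS.2. Let $x^+=(z+s,y^+)$ be $\tau$-stationary for $m$, with $m(x^+)\le m(x)$. Then $f(x^+)\le f(x)-\frac12\|s\|^{q+1}$. If $\|s\|\le\Delta_\epsilon$, then $x^+$ is $\epsilon$-critical.*

**Proof.** Taylor's theorem, Hölder's inequality and (2.2) give $|g-T|\le\frac12\|s\|^{q+1}$ and $\|\nabla g-\nabla T\|\le\|s\|^q$ at $z+s$. The first bound yields the decrease. The second yields $\alpha(x^+,f)\le\epsilon/2+(q+2)\|s\|^q$. □

The values, gradients and gradient Lipschitz constants of $f$, $Q$ and all the models (3.1) are bounded on $X$ by some $\Lambda\ge S$ that is polynomial in $S$. Divide each side of $X$ into equal intervals of length between $h/2$ and $h=\tau/\Lambda$. This defines a grid with the following property.

> **(G)** If one of these functions violates (2.3) in some coordinate at a grid point, then a move to a neighbouring grid point in that coordinate decreases it by at least $\tau h/4$.

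We replace $x_0$ by a nearest grid point, after which the initial gap is at most 2.

### 3.2 Two polynomial algorithms

The first part of the next result is the bound of [1] and [4], recorded here with its running time.

**Theorem 3** *Assume AS.1 and AS.2. There is a polynomial algorithm that finds an $\epsilon$-critical point in $O(\epsilon^{-(q+1)/q})$ evaluations. If AS.3 also holds, there is one that needs $O(\epsilon^{-d/q}\log2p)$ evaluations.*

**Proof.** By (G), coordinate search on $m$ from $x$ reaches a point $x^+$ as in Lemma 2 in polynomially many moves. Each such step costs one evaluation, and at most $4\Delta_\epsilon^{-(q+1)}$ steps have $\|s\|>\Delta_\epsilon$. This proves the first statement.

Under AS.3, apply Lemma 1 with $\Delta=1$ and $k=O(\epsilon^{-1/q})$. The table provides, at every $x\in X$, a vector $G$ within $\delta=\epsilon/9$ of $\nabla f(x)$. Let $x+s$ be the projection of $x-G/\Lambda$ on $X$. Then
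$$\alpha(x+s,f)\le2\Lambda\|s\|+\delta,\qquad f(x+s)\le f(x)-\tfrac12\Lambda\|s\|^2+\delta\|s\|.$$
If $\Lambda\|s\|\le4\delta$, we stop. Otherwise $f$ decreases by at least $4\delta^2/\Lambda$. Polynomially many such steps suffice, and they require no further evaluation. □

### 3.3 An algorithm for few nonlinear variables

Vavasis' method [15] begins with a coarse global minimization. In (2.1) this is intractable even for $r=1$, because $Q$ is indefinite. It is enough, however, to minimize over a smaller set that can be computed from $Q$ alone. Let $Z$ be the grid in the nonlinear variables.

**Algorithm**

**step 0: preparation.** Set $Y=\{y_0\}$. While there are $z\in Z$ and a minimizer $y$ of $Q(z,\cdot)$ over $Y$ that is not $\tau$-stationary for $Q(z,\cdot)$, add to $Y$ the neighbour of $y$ given by (G). Then set $W=Z\times Y$.

**step 1: coarse search.** Select a point of $W$ by means of tables, as described in the proof below.

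**step 2: local steps.** Move to a minimizer of (3.1) over $W$. Repeat until the step in $z$ has norm at most $\Delta_\epsilon$.

**End of Algorithm**

**Theorem 4** *Assume AS.1 and AS.2. In the following two cases, the algorithm finds an $\epsilon$-critical point in time $(S/\epsilon)^{O(r)}$.*

1. *If AS.3 holds, it uses $O\big(\epsilon^{-d(q+1)/[q(d+q+1)]}\log2p\big)$ evaluations.*
2. *If $d=1$, it uses $O\big(\epsilon^{-1}\log(1/\epsilon)\log2p\big)$ evaluations.*

**Proof.** Each addition in step 0 reduces $\min_YQ(z,\cdot)$ by at least $\tau h/4$ for one $z$, and increases it for none. Hence $|W|=(S/\epsilon)^{O(r)}$, and we can minimize over $W$ by enumeration. A minimizer of $m$ over $W$ is $\tau$-stationary in $y$ by construction, and in $z$ by (G). Lemma 2 therefore applies in step 2.

In the first case, take a table with $\Delta=1$ and minimize the tabulated objective over $W$. The resulting point is within $2k^{-(q+1)}$ of $\min_Wf$. Step 2 then takes at most $1+4(k\Delta_\epsilon)^{-(q+1)}$ steps. Choose $k=\lceil\Delta_\epsilon^{-(q+1)/(d+q+1)}\rceil$.

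In the second case, let $\delta_j=2^{1-j}$, let $N$ be the first index with $\delta_N\le\frac14\Delta_\epsilon^{q+1}$, and let $\gamma=\Delta_\epsilon^q/(4N)$. We construct points $x_j\in W$ such that

$$f(x)+j\gamma\|z-z_j\|\ge f(x_j)-\delta_j\quad\text{for all }x\in W. \tag{3.2}$$

This holds for $j=0$. Given (3.2), the minimum over $W$ of $f(x)+(j+1)\gamma\|z-z_j\|$ is attained where $\|z-z_j\|\le\delta_j/\gamma$. A table with this radius and $k=O(1+\delta_j^{q/(q+1)}/\gamma)$ has error at most $\delta_{j+1}/2$. It thus yields a point $x_{j+1}$ whose value is within $\delta_{j+1}$ of that minimum. The triangle inequality then gives (3.2) for $j+1$. These tables cost $O((N+1/\gamma)\log2p)$ evaluations in total.

By Lemma 2 and (3.2), the first local step from $x_N$ satisfies
$$\tfrac12\|s\|^{q+1}\le\tfrac14\Delta_\epsilon^q\|s\|+\tfrac14\Delta_\epsilon^{q+1}.$$
Hence $\|s\|\le\Delta_\epsilon$. □

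The algorithm is polynomial for fixed $r$. If $\mathrm P=\mathrm{NP}$, the same evaluation bounds are attainable in polynomial time for all $r$: take for $W$ the whole grid, and replace enumeration by NP optimization. Some hardness assumption is thus unavoidable in proving that Theorem 3 is optimal.

## 4 A family of difficult problems

The idea is to write many secret strings in a few element functions, so that an evaluation reveals only one bit per element. The known part of the objective rewards any string that has the same hash value as a secret. It also steers the nonlinear variables to the place where a missing secret is written. We show that a stationary point must then contain all the secrets, or else a hash collision.

### 4.1 The hidden data

**AS.4** One-way functions exist. That is, some function computable in polynomial time cannot be inverted on random inputs, with non-negligible probability, in randomized polynomial time.

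We use AS.4 only through the following theorem of Rompel [14], for which see also [10] and [13].

> Under AS.4, there are polynomially bounded lengths $n_\lambda$ and a procedure that samples, in time polynomial in $\lambda$, a circuit $H:\{0,1\}^{n_\lambda+1}\to\{0,1\}^{n_\lambda}$ with this property. A randomized polynomial-time adversary that first names a string $w$, and then receives $H$, finds $w'\ne w$ with $H(w')=H(w)$ only with a probability that decreases faster than every inverse power of $\lambda$.

Let $J$ be a multiple of $d$ and let $\ell=2^J$. The $\ell$ points $t\in\{0,\dots,2^{J/d}-1\}^d$ are called *cells*. Each cell receives an independent uniform secret $w_t\in\{0,1\}^{n_\lambda+1}$.

Introducing one Boolean variable for each input and gate of $H$, we write the equation $H(w)=H(w_t)$ as a conjunction $\Phi_t$ of clauses with at most three literals. Its satisfying assignments correspond bijectively to the solutions $w$. We index the literals by $b=1,\dots,M$, where $M$ is polynomial in $\lambda$, and write $\bar b$ for the negation of $b$. We include all the clauses $\{b,\bar b\}$ in $\Phi_t$. Let $\omega_t\in\{0,1\}^M$ list the values of the literals in the assignment corresponding to $w_t$.

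A quantity is *moderate* if it is bounded by a polynomial in $M$ and $J$ that depends only on $d$ and $q$.

Halving the cube of cells along each coordinate in turn produces a binary tree of *blocks* of depth $J$, whose leaves are the cells. The children of an internal block $B$ are $B_1$ and $B_2$. Let $k$ be the least power of two with $k\ge12J^2M$, and let $\theta=1/(32k)$.

For every block with $|B|\ge32k$, draw $3J$ independent uniform partitions of $B$ into sets of $k$ cells. These sets are called *checks*. For each check $G$, define the parities
$$\pi_{G,b}=\sum_{t\in G}\omega_{t,b}\bmod2 .$$
Each cell lies in at most $3J^2$ checks. The number of parities is at most $3J^2M\ell/k\le\ell/4$.

**Lemma 5** *With probability at least $1-2/\ell$, the checks have the following property.*

> **(C)** *For every block $B$ and every nonempty $O\subseteq B$ with $|O|\le\theta|B|$, some check contained in $B$ meets $O$ in exactly one cell.*

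**Proof.** The property is vacuous if $|B|<32k$. Otherwise let $|O|=j$, and generate a partition by placing the cells of $O$ first, one at a time. Given the previous placements, each cell joins an earlier one with probability at most $jk/(|B|-j)\le1/16$. If no part meets $O$ exactly once, this happens at least $j/2$ times, an event of probability at most $2^j16^{-j/2}=2^{-j}$. All $3J$ partitions thus fail with probability at most $\ell^{-3j}$. Summing over blocks and sets gives $\ell\sum_{j\ge1}\ell^{-2j}\le2/\ell$. □

### 4.2 The objective function

We define a function $\hat f$ whose known part is piecewise quadratic. Its variables are the following.

- Each cell has a *memory* $v_t\in[0,1]^M$ and two scalars $u_t,s_t\in[0,1]$.
- Each internal block has a vector $a_B=(\xi_B,\rho_B)$. Here $\rho_B\in[-1,2]^M$, and $\xi_B$ ranges over the smallest box containing $\{8t:t\in B\}$, enlarged by 1 on all sides. For a leaf, $a_t$ stands for $(8t,v_t)$. For the root we write $(\xi,\rho)$.
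- Each internal block has a *switch* $c_B\in[0,D_B]$, where $D_B$ is 16 times the number of cells on the longest side of $B$.
- The nonlinear variables $z_1,\dots,z_M\in\mathbf R^d$ each range over the box of $\xi$, enlarged by 3 on all sides.

The range of $a_{B_i}$ is contained in that of $a_B$, and

$$\|a_B-a_{B_i}\|_\infty\le D_B/2,\qquad D_B\le32|B|^{1/d}. \tag{4.1}$$

Fix a piecewise polynomial $\varphi\in C^{q+1}(\mathbf R^d)$ with rational data, such that $\varphi(z)$ is the first component of $z$ on $[-3,3]^d$ and vanishes outside $(-4,4)^d$. A product of univariate splines will do. Let the integer $C_\varphi$ bound its first partial derivatives, and set
$$\tau=\frac1{10J},\qquad\Gamma=M(C_\varphi+1)+1,\qquad K_0=2J\Gamma,\qquad A=\frac{4}{\theta}\big((M+d)\Gamma+2\big).$$
Write $a_+=\max\{a,0\}$, and let $e_1$ be the first coordinate vector. The function $\hat f$ is the sum of five groups of terms.

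**Elements and springs.** For each $b$, we include

$$f_b(z_b)=\sum_t(-1)^{\omega_{t,b}}\varphi(z_b-8t)\qquad\text{and}\qquad\frac{K_0}2\|z_b-\xi-\rho_be_1\|^2. \tag{4.2}$$

**Links.** For each internal block and each of the $d+M$ coordinates $j$, we include

$$\frac{K_0}2\big(|a_{B,j}-a_{B_1,j}|-c_B\big)_+^2+\frac{K_0}2\big(|a_{B,j}-a_{B_2,j}|-(D_B-c_B)\big)_+^2. \tag{4.3}$$

Thus $B$ is tied to $B_1$ when $c_B=0$, and to $B_2$ when $c_B=D_B$.

**Switch terms.** For each internal block, we include

$$A\,c_B\Big(\frac1{|B_1|}\sum_{t\in B_1}(1-s_t)-\frac\theta2\Big). \tag{4.4}$$

**Repair terms.** Let $\Psi_{G,b}$ vanish on $(-\infty,-1]$ and have a continuous piecewise linear derivative with
$$\Psi_{G,b}'=4(\Gamma+1)(-1)^{i+\pi_{G,b}}\quad\text{on }[i-\tfrac14,i+\tfrac14],\qquad i=0,\dots,k-1 .$$
The derivative is interpolated linearly in the gaps and is constant after the last interval. For each check $G$, each *target* $t\in G$ and each $b$, we include

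$$\Psi_{G,b}\Big(\tfrac14v_{t,b}+\sum_{t'\in G\setminus\{t\}}\big[v_{t',b}-4k(1-s_{t'})\big]\Big). \tag{4.5}$$

The partial derivatives of the sum of (4.2)–(4.5) with respect to any $v_{t,b}$ or $s_t$ are moderate throughout the box. For (4.4), this is because $D_B/|B_1|\le64$. Let $F\ge1$ be a moderate integer bound on their moduli, depending only on $M$, $J$, $d$ and $q$. Set
$$K_1=4MF,\qquad\kappa=\frac1{100k},\qquad K_2=K_1/\kappa .$$

**Cell terms.** For each cell, dropping the index $t$ and writing $a=2u-1$, we include

$$K_2\sum_{\{b,\bar b\}}v_bv_{\bar b}+\frac{K_2}2\sum_{C\in\Phi_t}\Big(u-\sum_{b\in C}v_b\Big)_+^2-\frac u8+K_2\Big(\frac{s^2}2-sa+\frac{a_+^2}2\Big)-K_1s. \tag{4.6}$$

The last term is a large reward. The others make it available only when the memory satisfies $\Phi_t$, while leaving an unsatisfying memory easy to overwrite.

### 4.3 The stationary points

Throughout this subsection, we consider a $\tau$-stationary point of $\hat f$. A cell is *on* if $u_t\ge\frac12$, and *off* otherwise. It *stores* an assignment if the positive components of $v_t$ are exactly the true literals of that assignment. We first describe the possible states of a cell.

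**Lemma 6** *For every cell, the following hold.*

1. *If $u\ge\frac13$, the cell stores a satisfying assignment of $\Phi_t$. If $u<\frac13$, then $s=0$.*
2. *If the cell is off, then $s\le2\kappa$.*
3. *If the cell is on, then $s=1$ and every positive $v_b$ is at least $1-6\kappa$.*

**Proof.** Condition (2.3) for $s$ and the bound $F+\tau\le K_1/2$ give

$$s-a\le2\kappa\ \text{ if }s>0,\qquad s-a\ge\kappa/2\ \text{ if }s<1. \tag{4.7}$$

Hence $s\le(a+2\kappa)_+$, which proves the claims about $s$ in parts 1 and 2.

Put $\nu_C=K_2(u-\sum_{b\in C}v_b)_+$. Then

$$\partial_u\hat f=\sum_C\nu_C-\tfrac18-2K_2(s-a_+). \tag{4.8}$$

If $u>0$, this is at most $\tau$. If $u=0$, all the $\nu_C$ vanish. In both cases $\sum_C\nu_C\le5K_1$, so

$$\sum_{b\in C}v_b\ge u-5\kappa\quad\text{for every clause }C. \tag{4.9}$$

Moreover, if $v_b>0$, then (2.3) for $v_b$ gives $K_2v_{\bar b}\le5K_1+F+\tau$, and so $v_{\bar b}\le6\kappa$.

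Suppose $u\ge\frac13$. By (4.9) for $\{b,\bar b\}$, one of $v_b$ and $v_{\bar b}$ exceeds $6\kappa$, and the other is therefore zero. By (4.9) again, every clause contains a positive component. This completes part 1.

Now let the cell be on, and suppose that $s<1$. By (4.7), $0\le a<s$, and so $u<1$. Add the partial derivatives of $\hat f$ with respect to $u$ and to all the $v_b$ that lie in $(0,1)$. By (2.3), the sum is at least $-(M+1)\tau$.

We bound the same sum from above. The products $v_bv_{\bar b}$ contribute zero. Each clause with $\nu_C>0$ contains one of the selected $v_b$, so the clause terms contribute at most zero. The term involving $a$ contributes $-2K_2(s-a)\le-K_1$. The terms outside (4.6) contribute at most $MF$. The sum is thus at most $-3MF$, a contradiction.

Hence $s=1$. Then (4.7) gives $u\ge1-\kappa$, and (4.9) completes part 3. □

We say that cell $t$ is *driven* if, for every $b$, the partial derivative of the sum of (4.2)–(4.5) with respect to $v_{t,b}$ has sign $(-1)^{\omega_{t,b}}$ and modulus at least $\frac12$. We call it *false* if it stores a satisfying assignment of $\Phi_t$ other than $\omega_t$.

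**Lemma 7** *A cell that is driven and not false is on.*

**Proof.** Suppose that it is off. We first show that $v_b=0$ whenever $\omega_{t,b}=0$. If $u\ge\frac13$, this follows from Lemma 6. If $u<\frac13$, then $s=a_+=0$, and (4.8) gives $\sum_C\nu_C\le\frac18+\tau$. Hence $\partial_{v_b}\hat f\ge\frac12-\frac18-\tau>\tau$, and again $v_b=0$.

When $\omega_{t,b}=1$, it follows that $\partial_{v_b}\hat f\le-\frac12$, so $v_b=1$. All the $\nu_C$ therefore vanish. Since $a_+=0$, (4.8) gives $\partial_u\hat f\le-\frac18<-\tau$. This forces $u=1$, a contradiction. □

We next bound the forces carried by the links. For a block $B'$ with parent $B$, let $\mu_{B'}$ be the gradient with respect to $a_B$ of the link terms between $B$ and $B'$. Let $\sigma_b=K_0(z_b-\xi-\rho_be_1)$, and define
$$\mu_{\rm root}=\Big(\sum_b\sigma_b,\ (\sigma_{b,1})_{b=1}^M\Big).$$
For every internal block we then have

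$$\nabla_{a_B}\hat f=\mu_{B_1}+\mu_{B_2}-\mu_B. \tag{4.10}$$

**Lemma 8** *For every block, $\|\mu_B\|_\infty\le\Gamma$. For every $b$,*
$$\|z_b-\xi-\rho_be_1\|_\infty\le\tfrac12\qquad\text{and}\qquad\|\sigma_b+\nabla f_b(z_b)\|_\infty\le\tau .$$

**Proof.** If $\sigma_{b,j}>0$, then $z_{b,j}$ is above its lower bound, and (2.3) gives $\sigma_{b,j}\le C_\varphi+\tau$. The negative case is symmetric. Thus $\|\sigma_b\|_\infty\le C_\varphi+1\le K_0/2$, which is the first displayed bound. It shows that $z_b$ is interior to its box, and the second displayed bound follows. Also $\|\mu_{\rm root}\|_\infty\le\Gamma-1$.

By (4.1), at least one of $\mu_{B_1}$ and $\mu_{B_2}$ is zero. If $\mu_{B_i,j}>0$, then $a_{B,j}>a_{B_i,j}$, so $a_{B,j}$ is above its lower bound. Now (4.10) gives $\mu_{B_i,j}\le\mu_{B,j}+\tau$. The negative case is again symmetric. The norm therefore grows by at most $\tau$ at each level, and $J\tau\le1$. □

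We can now prove the property for which $\hat f$ was designed.

**Theorem 9** *Assume (C). At every $\tau$-stationary point of $\hat f$, either some cell is false, or every cell $t$ stores $\omega_t$.*

**Proof.** Assume that no cell is false. By Lemma 6, it suffices to show that all cells are on.

Consider first the repair terms. If a cell of $G$ other than the target is off, the argument in (4.5) is at most $k-4k(1-2\kappa)<-1$, and the term has zero gradient. If all those cells are on, Lemma 6 places the argument within $\frac14$ of $i=\sum_{t'\in G\setminus\{t\}}\omega_{t',b}$. The derivative with respect to $v_{t,b}$ is then $(\Gamma+1)(-1)^{\omega_{t,b}}$.

For an off cell $t$, the total contribution of the repair terms to $\partial_{v_{t,b}}\hat f$ is therefore $(\Gamma+1)(-1)^{\omega_{t,b}}$ times the number of checks in which $t$ is the only off cell. Its link contributes at most $\Gamma$ in modulus. If that number were positive, the cell would be driven, contradicting Lemma 7. Hence no check contains exactly one off cell. By (C),

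$$\text{every block }B\text{ has either no off cell or more than }\theta|B|\text{ off cells.} \tag{4.11}$$

Consider next the switches. The bracket in (4.4) equals $-\theta/2$ if $B_1$ has no off cell. Otherwise it is at least $\theta(1-2\kappa)-\theta/2\ge\theta/4$, by (4.11). By Lemma 8, the links contribute at most $(M+d)\Gamma$ in modulus to $\partial_{c_B}\hat f$. Our choice of $A$ thus forces $c_B=0$ if $B_1$ has an off cell, and $c_B=D_B$ otherwise.

Suppose now that some cell is off. Starting from the root and following the tied children, we arrive at an off cell $t$. On each link of this path,
$$\|a_B-a_{B'}\|_\infty=\|\mu_{B'}\|_\infty/K_0\le1/(2J).$$
Every $a_B$ on the path is therefore within $\frac12$ of $(8t,v_t)$ in the maximum norm. In particular, each $\rho_B$ on the path is interior to its box. Furthermore, Lemma 8 gives $\|z_b-8t\|_\infty\le\frac52$, so
$$\nabla f_b(z_b)=(-1)^{\omega_{t,b}}e_1 .$$

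By Lemma 8, the $\rho_b$-component of $-\mu_{\rm root}$ is within $\tau$ of $(-1)^{\omega_{t,b}}$. The links leaving the path carry no force, so (4.10) shows that this component changes by at most $\tau$ at each level. The contribution of the last link to $\partial_{v_{t,b}}\hat f$ is thus within $(J+1)\tau\le\frac15$ of $(-1)^{\omega_{t,b}}$. The repair terms contribute nothing. Cell $t$ is then driven, which contradicts Lemma 7. □

## 5 The lower bound

### 5.1 Reduction to a quadratic

We first put $\hat f$ in the form (2.1) and estimate the parameters of the resulting problem.

**Lemma 10** *There are a moderate integer $P$ and a problem of the form (2.1), with elements $f_1,\dots,f_M$ from (4.2), such that the following hold.*

1. *Its quadratic, box and starting point are computable, in time polynomial in $\ell$ and $M$, from $H$, the checks, the values $H(w_t)$ and the parities.*
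2. *Each of its $1/P$-stationary points gives a $\tau$-stationary point of $\hat f$ when the additional variables are dropped.*
3. *$\|\nabla^2Q\|\le P$, all $L_b\le P$, and the initial gap is at most $P\ell$.*
4. *Its box has diameter at most $P\ell^{\max\{1/2,1/d\}}$, and the box of its nonlinear variables has diameter at most $P\ell^{1/d}$.*

**Proof.** Each $\Psi_{G,b}$ is a linear combination of $O(k)$ functions $(\cdot-c)_+^2$. The identity $-a_+^2=(-a)_+^2-a^2$ removes the negative coefficients. The known part of $\hat f$ is thus a quadratic plus terms $\frac\beta2l_+^2$, with $\beta>0$ and $l$ affine.

Replace each such term by $\frac\beta2(l+\zeta)^2$, with a new variable $\zeta\in[0,1+\max|l|]$. Minimizing over $\zeta$ recovers the original term. This gives the quadratic $Q$.

At a $1/P$-stationary point, we claim that
$$|\beta(l+\zeta)-\beta l_+|\le1/P .$$
Indeed, $\beta(l+\zeta)\ge-1/P$ by (2.3), or by positivity if $\zeta$ is at its upper bound. This proves the claim when $\zeta=0$. When $\zeta>0$, we also have $\beta l<\beta(l+\zeta)\le1/P$, and the claim follows again. Each original variable occurs in moderately many of the forms $l$, with moderate coefficients. Part 2 therefore holds for a moderate $P$.

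Apart from the switch terms, each term of $Q$ has moderately many variables and a moderate Hessian, and each variable occurs in moderately many terms. The switch terms at one depth have disjoint variables and Hessians of norm at most $A$. Hence $\|\nabla^2Q\|$ is moderate. The $L_b$ are $O(1)$, since the translates of $\varphi$ do not overlap.

To define the starting point, set the cell variables to zero and each $a_B$ to the centre of its box. Take $c_B=D_B/2$, $z_b=\xi+\rho_be_1$, and optimal values of the $\zeta$. Part 1 is now clear. The springs and links are nonnegative and vanish at this point. The moduli of the switch terms sum to at most $A\sum_BD_B\le32AJ\ell$. The remaining terms of $\hat f$ are moderate, and their number is a moderate multiple of $\ell$. This proves part 3.

Finally, each of the $\ell2^{-j}$ blocks of size $2^j$ accounts for moderately many variables of range $O(2^{j/d})$. The nonlinear variables have range $O(\ell^{1/d})$. All other variables have moderate range, and their number is a moderate multiple of $\ell$. Summing the squared ranges gives part 4. □

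### 5.2 Optimality of the two polynomial algorithms

We are now ready for our main result.

**Theorem 11** *Assume AS.4, and fix $d,q\ge1$ and $\eta>0$. Consider either the problems satisfying AS.1–AS.2, with $e=q+1$, or those satisfying AS.1–AS.3, with $e=\min\{d,q+1\}$. Then no polynomial algorithm finds, for every such problem and every $\epsilon$, an $\epsilon$-critical point with probability at least $\frac12$ using*
$$O\big(\epsilon^{-e/q+\eta}\big)$$
*evaluations.*

*This remains true if success is required only when the elements have disjoint variables, $r\le\epsilon^{-\eta}$, $S\le\epsilon^{-c}$ for a constant $c=c(d,q)$, and, if $q=1$, $\|\nabla^2Q\|\le1$.*

**Proof.** Suppose that such an algorithm exists. We take $J=de\lceil c_1\log_2\lambda\rceil$, with a constant $c_1$ chosen below, so that $\ell$ is polynomial in $\lambda$.

We first scale the problem of Lemma 10. If AS.3 is required and $q\ge2$, we change variables so as to shrink by a factor $\ell$ the range of every variable other than the nonlinear ones. This keeps $Q$ quadratic and multiplies the corresponding partial derivatives by $\ell$, so part 2 of the lemma is preserved. Whenever AS.3 is required, the diameter is now at most $2P\ell^{1/e}$. For $q=1$, this bound follows directly from part 4.

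Denote the resulting objective by $f^\circ$. Multiply its box and starting point by $\delta$, and define
$$\delta=\frac{\ell^{-1/e}}{2P},\qquad f(x)=\frac{\delta^{q+1}}Pf^\circ(x/\delta),\qquad\epsilon=\frac{\delta^q}{P^2}.$$
The initial gap is at most $\delta^{q+1}\ell\le1$. The elements have disjoint variables and Lipschitz constants at most one. Hence AS.1 and AS.2 hold, as does AS.3 when required. If $q=1$, then $\|\nabla^2Q\|\le1$. Every $\epsilon$-critical point of $f$ gives a $1/P$-stationary point of $f^\circ$, and thus a $\tau$-stationary point of $\hat f$.

Since $e\le q+1\le2q$, we have
$$\epsilon\le\ell^{-1/2}\qquad\text{and}\qquad\epsilon^{-e/q}\le\ell\,(2P)^{q+5}.$$
The algorithm therefore uses $O(\ell^{1-\eta/2}P^{q+5})$ evaluations. For large $\lambda$, both $P$ and $M$ are bounded by a power of $\lambda$ that does not depend on $c_1$. We may thus choose $c_1$ so that, for all large $\lambda$,

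$$\text{the number of evaluations is at most }\ell/(4M), \tag{5.1}$$

and so that $r=dM\le\epsilon^{-\eta}$ and $P\le\ell$. Both $S$ and $1/\epsilon$ are then bounded by powers of $\ell$ that depend only on $d$ and $q$. In particular $S\le\epsilon^{-c}$, and the algorithm runs in time polynomial in $\lambda$. We stop it if it exceeds (5.1).

We next show that the algorithm almost never recovers all the secrets. Fix $H$, the checks and the random choices of the algorithm. Its input is then determined by $\ell n_\lambda$ bits of hash values and at most $\ell/4$ parities. The derivatives of $f_b$ at a given point depend on at most one bit $\omega_{t,b}$, where $t$ is determined by that point. By (5.1), the answers to all evaluations are determined by at most $\ell/4$ further bits.

There are thus at most $2^{\ell n_\lambda+\ell/2}$ possible outputs, while there are $2^{\ell n_\lambda+\ell}$ equally likely collections of secrets. The probability that every cell $t$ of the output stores $\omega_t$ is at most $2^{-\ell/2}$. By Lemma 5 and Theorem 9, the output has a false cell with probability at least
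$$\tfrac12-\tfrac2\ell-2^{-\ell/2}\ge\tfrac14$$
for large $\lambda$.

Finally, consider the following adversary. It draws all the secrets and a uniform cell $t^*$, and names $w_{t^*}$. On receiving $H$, it builds the problem and runs the algorithm. It can answer all evaluations exactly, because it knows the secrets and $\varphi$ is piecewise polynomial. It returns the string encoded in the memory of cell $t^*$.

The run is independent of $t^*$, so this cell is false with probability at least $1/(4\ell)$. In that event, the adversary has found $w'\ne w_{t^*}$ with $H(w')=H(w_{t^*})$. Its running time and $\ell$ are polynomial in $\lambda$, which contradicts the property of $H$. □

Because $S\le\epsilon^{-c}$ in these problems, factors polylogarithmic in $n$ or $p$ do not affect the conclusion. Theorems 3 and 11 thus determine the optimal exponents for polynomial algorithms under AS.4, and the exponents of Theorem 4 are strictly smaller.

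### 5.3 Other oracles and criticality measures

The proof uses only two facts about an answer for one element: it is computable in polynomial time from the secrets, and it depends on at most one secret bit. Theorem 11 therefore still holds if an evaluation returns the whole polynomial piece of each element at the chosen point.

For $q=1$, the difficult objectives have a gradient with Lipschitz constant 2, so the ordinary projected gradient method solves them in $O(\epsilon^{-2})$ evaluations. In this case the theorem also holds for the measure $\|P_X(x-\nabla f(x))-x\|$ discussed in [5], where $P_X$ is the projection on $X$. Indeed, if this measure is at most $\epsilon/4$, then $P_X(x-\frac12\nabla f(x))$ is $\epsilon$-critical, and computing it costs one more evaluation.

## 6 Conclusions

For a quadratic plus low-dimensional elements over a box, the benefit of structure depends on how many variables enter the elements. When this number is fixed, Theorem 4 improves the classical order in polynomial time, on boxes of bounded diameter or for univariate elements. When it may grow as a small power of $1/\epsilon$, and one-way functions exist, the better of regularization and tabulation already has the optimal exponent among polynomial algorithms. This applies to every structured trust region method with polynomial-time subproblem solvers, whatever its models and radius updates.

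These results concern worst-case exponents, and they do not exclude large gains in the constants when the elements differ widely in their nonlinearity. Our lower bound uses the simple bounds, and we have not proved it for unconstrained problems. We also do not know whether AS.4 can be weakened to a worst-case hypothesis on NP, or at what growth rate of $r$ the transition occurs.
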